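# Bayesian thresholding and the optimal error for sparse priors with arbitrary dependence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Finitely many wavelet coefficients $\theta_i$ are drawn from a prior, with no independence or symmetry assumption, and are observed in Gaussian noise of known level $\sigma$. We attach to each realization a *hidden part*. It solves a deterministic minimization problem which involves the prior only through the law of the set of large coefficients. No estimator has a Euclidean error below the norm of the hidden part, and an explicit keep-or-kill rule attains this norm. For any $0<\eta\le1/2$, both statements hold up to a factor $1+O(\eta)$ on the noise level and a remainder of mean square $O(\sigma^2K/\eta^2)$, where $K=1+\sum_i\mathbb E\log(1+\theta_i^2/\sigma^2)$. The resulting formula gives the Bayes risk with its exact constant whenever it dominates $\sigma^2K$ and has no jump at the given noise level. For finite families of structured signals with few overlap patterns, the same method gives a necessary and sufficient condition for the all-or-nothing phenomenon.

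**Key Words:** all-or-nothing phenomenon, Bayes risk, dependent priors, Pareto distribution, sparsity, wavelet thresholding.

**AMS subject classification:** 62C10, 62G08, 62B10.

## 1 Introduction

### 1.1 Motivation

Consider the regression model
$$g_i=f(i/n)+\sigma\varepsilon_i,\qquad \varepsilon_i\overset{\rm iid}{\sim}\mathcal N(0,1),\qquad 1\le i\le n. \tag{1.1}$$
A Bayesian wavelet method expresses the sparsity of $f$ through a prior on its coefficients and derives a shrinkage rule from that prior (Abramovich, Sapatinas and Silverman (1998)). Rivoirard (2001) takes independent coefficients with truncated Pareto laws of index $p$ and scale $\alpha_j$, modelled on the least favorable priors of weak Besov balls. He reads the threshold directly from the prior:
$$\lambda_j=\sigma\sqrt{-2\log(\alpha_j^p)}. \tag{1.2}$$
At fine levels, $\alpha_j^p$ is essentially the probability that a coefficient is not negligible. He supports (1.2) by an analogy with the minimax problem, and reports that the posterior mean and median do no better in simulations.

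This raises two questions. Is the law of the *positions* of the large coefficients all that one needs to know about a sparse prior? And how accurately can a given realization of the prior be estimated? For independent coefficients, the Bayes risk reduces to scalar integrals. But large wavelet coefficients cluster in space and across scales (Crouse, Nowak and Baraniuk (1998)), and no such reduction is available under dependence.

The statistical literature gives partial answers. Johnstone (1994), Zhang (2005) and Abramovich, Benjamini, Donoho and Johnstone (2006) obtain exact constants under permutation symmetry, globally or within levels. For general structures, Barron and Cover (1991), Birgé and Massart (2001) and Belitser and Nurushev (2019) bound the risk by an approximation error plus a description length. These are upper bounds, and they can greatly exceed the true risk. For instance, Ndaoud (2018) shows that the logarithmic cost of ordinary sparsity disappears for strong signals.

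The closest exact results concern planted structures. Barbier, Macris and Rush (2020) and Niles-Weed and Zadik (2020) show that the normalized Bayes risk of certain sparse Gaussian models jumps from $1$ to $0$. The latter authors give a general sufficient condition for this *all-or-nothing* behavior. For a uniformly placed copy of a sufficiently dense graph in Bernoulli noise, Mossel, Niles-Weed, Sohn, Sun and Zadik (2023) characterize the phenomenon under a delocalization assumption. Lee, Pernice, Rajaraman and Zadik (2025) find the whole limiting error curve in that model, through a variational problem over subgraphs. They also treat minimax recovery of general monotone properties, up to constants. To our knowledge, no formula was known for a general sparse prior.

### 1.2 Outline

Let $S$ be the set of coefficients larger than $\sigma$. For $U\subset S$, let $\ell(U)$ be minus the logarithm of the prior probability that all the coefficients in $U$ are large, with a size correction given in section 2.2. We consider
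$$\min_{U\subset S}\Big\{\sum_{i\in S\setminus U}\theta_i^2+2\sigma^2\ell(U)\Big\}. \tag{1.3}$$
Theorem 3.1 shows that the optimal squared error is the *first term alone* of (1.3), evaluated at the minimizer, within the tolerances stated in the abstract. The comparison is with all estimators. It concerns the realized error as well as its mean. The optimal rule is a dependent version of (1.2), and Theorem 3.2 determines its error at every fixed signal, within similar tolerances.

We then treat structured signals whose coefficients may all lie below the noise, such as sparse tensors. Here the remainder is governed by the number of ways in which signals can overlap. When it is negligible, we obtain the all-or-nothing criterion. A last result covers planted sets in other noise distributions. In particular, it gives the error curve for dense planted subgraphs without assuming that the copy is placed uniformly.

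We only consider Euclidean error. When the Bayes risk is of order $\sigma^2K$ or less, Theorem 3.1 does not determine its constant.

### 1.3 Contents

Section 2 introduces the model and the hidden part of a signal. Section 3 contains the thresholding rule, the main result and examples. Section 4 deals with structured signals. The theorems are proved in section 5.

## 2 Sparse priors

### 2.1 Model and notation

The discrete wavelet transform is orthogonal, and it turns (1.1) into
$$y=\theta+\sigma z,\qquad z\sim\mathcal N(0,I_\Lambda). \tag{2.1}$$
In what follows $\Lambda$ is any finite set, and $\theta$ has law $\pi$ and is independent of $z$. We write $\|\cdot\|$ for the Euclidean norm and $x_U$ for the vector equal to $x$ on $U$ and to $0$ elsewhere. The Bayes risk
$$R(\pi,\sigma)=\inf_{\tilde\theta}\mathbb E\|\tilde\theta(y)-\theta\|^2$$
is nondecreasing in $\sigma$. The letter $C$ denotes absolute constants, which in particular do not depend on $\Lambda$. Throughout, $0<\eta\le1/2$.

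### 2.2 Sparsity and description lengths

We assume that
$$K=1+\mathbb E\sum_{i\in\Lambda}\log(1+\theta_i^2/\sigma^2)$$
is finite. Apart from a logarithmic charge for large coefficients and the additive constant, $\sigma^2K$ is comparable to the mean ideal risk $\mathbb E\sum_i\min(\theta_i^2,\sigma^2)$ of Donoho and Johnstone (1994).

Suppose, for example, that the expected number of coefficients above $\lambda$ is at most $(C_0/\lambda)^p$ for every $\lambda>0$, with $0<p<2$. This is Rivoirard's weak Besov condition on priors with $r=2$. Integration by parts gives $K\le1+c_p(C_0/\sigma)^p$.

Fix a cut-off $\tau\in[\sigma/2,\sigma]$, equal to $\sigma$ unless otherwise stated, and set
$$S=S(\theta)=\{i:|\theta_i|>\tau\},\qquad w(U)=\mathbb E\big[2^{-|S|}\mathbf 1_{U\subset S}\big].$$
Thus $w$ is the law of the set obtained by deleting each element of $S$ independently with probability $1/2$.

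**Definition 2.1.** A *code* is a probability $\nu$ on the subsets of $\Lambda$ such that $\nu(U)>0$ implies $\nu(A)>0$ for all $A\subset U$. Its length function is $\ell(U)=-\log\nu(U)$. It *fits $\pi$ with redundancy* $L\ge0$ if $w\le e^L\nu$.

The code $\nu=w$ has $L=0$. If $|S|\le k$ almost surely, its length differs from $-\log\mathbb P(U\subset S)$ by at most $k\log2$. Other codes will serve when the prior is unknown.

### 2.3 The hidden part of a signal

**Definition 2.2.** For $t>0$, let $U_t(\theta)$ minimize
$$\|\theta_{S\setminus U}\|^2+2t\sigma^2\ell(U) \tag{2.2}$$
over $U\subset S$. The *hidden part* of $\theta$ is $\theta_{S\setminus U_t}$, and we set
$$b_t(\theta)=\|\theta_{S\setminus U_t}\|,\qquad B_t=\mathbb E\,b_t(\theta)^2.$$

Ties are always broken in a fixed order. Comparing the minimizers for two values of $t$ shows that $b_t$ is nondecreasing in $t$. The relevant value is $t=1$, and moving $t$ amounts to changing the noise variance in (2.2).

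## 3 Thresholding rules and the optimal error

### 3.1 Choice of the coefficients to keep

Given a code, we define $\hat\theta=y_{\hat U}$, where $\hat U$ minimizes over all $U\subset\Lambda$
$$\|y_{\Lambda\setminus U}\|^2+(1+\eta)\sigma^2\Big(2\ell(U)+|U|\log\frac{12}{\eta}\Big). \tag{3.1}$$
This is a penalized rule of the type studied by Birgé and Massart (2001). It uses no information about the values of the large coefficients.

### 3.2 The main result

**Theorem 3.1.** *Let $\pi$ be any prior with $K<\infty$, and let $\nu$ fit $\pi$ with redundancy $L$. Put $\Delta=C\sigma\sqrt{K+L}/\eta$, for a suitable absolute constant $C$. Then every estimator $\tilde\theta$ satisfies*
$$\mathbb E\big(b_{1-\eta}(\theta)-\|\tilde\theta-\theta\|\big)_+^2\le\Delta^2, \tag{3.2}$$
*and the rule (3.1) satisfies*
$$\mathbb E\big(\|\hat\theta-\theta\|-b_{1+2\eta}(\theta)\big)_+^2\le\Delta^2. \tag{3.3}$$

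Inequality (3.2) is stronger than a lower bound on the Bayes risk. An estimator cannot substantially beat $b_{1-\eta}$ on an event of appreciable probability, even at the price of arbitrarily large errors elsewhere.

**Corollary 3.1.** *Under the same assumptions, with $\tau=\sigma$,*
$$\sqrt{B_{1-\eta}}-\Delta\le\sqrt{R(\pi,\sigma)}\le\big(\mathbb E\|\hat\theta-\theta\|^2\big)^{1/2}\le\sqrt{B_{1+2\eta}}+\Delta, \tag{3.4}$$
$$\big(\mathbb E\|\hat\theta-\theta\|^2\big)^{1/2}\le\sqrt{R(\pi,(1+2\eta)\sigma)}+3\Delta. \tag{3.5}$$
*Consider a sequence of problems in which $\sigma^2(K+L)=o(B_1)$, and $B_t/B_1\to1$ along every sequence $t\to1$. If $\eta\to0$ slowly enough, then*
$$R(\pi,\sigma)\sim\mathbb E\|\hat\theta-\theta\|^2\sim B_1,\qquad \mathbb E\big\|\hat\theta-\mathbb E[\theta\mid y]\big\|^2=o(B_1).$$

*Proof.* Minkowski's inequality gives (3.4). For (3.5), apply the lower bound of (3.4) at the noise level
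$$\sigma'=\sigma\sqrt{(1+2\eta)/(1-\eta)}\le(1+2\eta)\sigma,$$
keeping the cut-off $\tau=\sigma\in[\sigma'/2,\sigma']$. The criterion (2.2) is the same for $(\sigma',1-\eta)$ and $(\sigma,1+2\eta)$, and the remainder at most doubles. The equivalences follow from (3.4) as soon as $\Delta^2=o(B_1)$. The last assertion follows from Pythagoras' identity. $\square$

In this regime the posterior mean is therefore asymptotically a keep-or-kill rule, whatever the dependence in the prior.

The upper bound comes from a statement about fixed signals. Set
$$v(A)=\sum_{U\supset A}2^{-|U\setminus A|}\nu(U),\qquad D(S)=\log\sum_{A\subset S,\ \nu(A)>0}\frac{v(A)}{\nu(A)}.$$

**Theorem 3.2.** *For every code and every $\theta\in\mathbb R^\Lambda$, the distance from $\|\hat\theta-\theta\|$ to the interval $[b_1(\theta),b_{1+2\eta}(\theta)]$ has mean square at most*
$$\frac C{\eta^2}\Big(\sum_i\min(\theta_i^2,\sigma^2)+\sigma^2D(S)\Big).$$

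If $\nu=w$ for a prior with at most $k$ large coefficients, then $v\le(3/2)^k\nu$, so $D(S)\le|S|+k$. The description length, which is added to the bias in the usual oracle inequalities, is thus absent from the error. Its role is to decide which coefficients are lost.

### 3.3 Examples and discussion

**Pareto priors.** Suppose the coefficients are independent, and let $q_i=\mathbb P(|\theta_i|>\sigma)$. For $\nu=w$,
$$\ell(U)=\ell(\emptyset)+\sum_{i\in U}\log(2/q_i-1).$$
Hence $U_1$ is obtained by hard thresholding the coefficients in $S$ at $\sigma\sqrt{2\log(2/q_i-1)}$.

In Rivoirard's prior, for $0\le j<N=\log_2n$, the modulus of $\theta_{jk}$ is $\min(\alpha_j(X_{jk}-1),\mu_j)$. Here $X_{jk}$ is Pareto$(p)$, $\alpha_j=C_0 2^{-j\delta}$, and $\mu_j^2=-2\log\alpha_j^p$ for large $j$. Our threshold is then equivalent to (1.2) as $j\to\infty$.

Fix $p<2$, $\delta p<1$ and $\sigma<1$. The last condition places the truncation point above the threshold. Then $K=O(\sum_{j<N}2^j\alpha_j^p)$. Integrating the Pareto density gives, uniformly for $t$ near $1$,
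$$B_t\sim t^{1-p/2}\,\frac p{2-p}\sum_{j<N,\ \alpha_j<1}2^j\alpha_j^p\lambda_j^{2-p}\qquad(n\to\infty).$$
The ratio $B_1/K$ grows at least like $N^{1-p/2}$, so Corollary 3.1 applies.

**Unknown priors.** Let level $j$ contain $n_j$ indices, of which $u_j$ belong to $U$, and take
$$\nu(U)=\prod_j\Big[(n_j+1)\binom{n_j}{u_j}\Big]^{-1}.$$
If the law of $S$ is invariant under permutations within each level, then $w(U)\le\prod_j\binom{n_j}{u_j}^{-1}$. This code therefore fits all such priors with $L\le C\log^2n$, and a single rule satisfies (3.5) for all of them. With $\eta=1/\log\log n$, it attains the exact Bayes risk in the preceding example without knowing $C_0$, $\delta$ or $p$.

More generally, consider any countable list of priors and mix their codes with weights $a_m$. The mixture fits the $m$-th prior with $L=\log(1/a_m)$.

**Persistence across scales.** Draw $x$ uniformly in $[0,1)$. At each of $m$ prescribed levels $j<N$, activate the coefficient with index $(j,\lfloor2^jx\rfloor)$. Let the active values $\theta_{(j)}$ have moduli above $\sigma$ and any joint law, which may depend on $x$. All other coefficients vanish.

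For nonempty $U\subset S$, we have $\ell(U)-\ell(\emptyset)=j\log2$, where $j$ is the finest level in $U$. So the chain is recovered down to the level maximizing
$$\sum_{j'\le j}\theta_{(j')}^2-2\sigma^2j\log2,$$
or not at all if this maximum is negative. If the squared values are $O(\sigma^2N)$ and $m\log N=o(N)$, the remainder $\Delta^2$ is $o(\sigma^2N)$ for fixed $\eta$.

**Note.** The logarithm in $K$ cannot be replaced by $\min(\theta_i^2/\sigma^2,1)$, because a very large coefficient can encode the positions of the others. Let $I$ be uniform on $\{1,\dots,m\}$, and take $\theta_0=\sigma mI$, $\theta_I=\sigma\sqrt{\log m}$ and all other coordinates zero. Then $b_t^2=\sigma^2\log m$ for $t>1/2$. Yet $y_0$ reveals $I$, and the Bayes risk is $O(\sigma^2)$. We also make no claim that (3.1) can be minimized quickly for a general code.

## 4 Structured signals

### 4.1 The prior model

A signal with many small coefficients is not sparse in the sense of section 2.2, but it may still have few possible overlaps with other signals.

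Let $\mathcal X\subset\mathbb R^\Lambda$ be a finite set containing $0$, and let $\kappa\ge1$. We assume that

- if $x,x'\in\mathcal X$, the restriction of $x$ to $\operatorname{supp}x'$ belongs to $\mathcal X$;
- for each $x\in\mathcal X$, at most $e^\kappa$ elements of $\mathcal X$ have their support inside $\operatorname{supp}x$.

Let $\pi$ be any prior on $\mathcal X$. We now put
$$S=\operatorname{supp}\theta,\qquad \ell(U)=-\log\mathbb P(U\subset S),\qquad \mathcal U(\theta)=\{\operatorname{supp}x:\ x\in\mathcal X,\ \operatorname{supp}x\subset S\}.$$
We define $U_t$ and $b_t$ by minimizing (2.2) over $\mathcal U(\theta)$. The estimator $\hat\theta$ minimizes $\|y-x\|^2+2(1+\eta)\sigma^2\ell(\operatorname{supp}x)$ over $x\in\mathcal X$.

**Theorem 4.1.** *In this setting (3.2), (3.3) and (3.4) hold with*
$$\Delta^2=\frac{C\sigma^2}{\eta^2}\Big(\kappa+\mathbb E\log(1+\|\theta\|/\sigma)\Big).$$

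### 4.2 The all-or-nothing phenomenon

Consider a sequence of such models with $\|\theta\|=1$. It is *all-or-nothing at $\sigma_n$* if $R(\pi_n,c\sigma_n)$ tends to $1$ for every $c>1$ and to $0$ for every $0<c<1$.

**Corollary 4.1.** *Assume that $\kappa_n\sigma_n^2\to0$. The sequence is all-or-nothing at $\sigma_n$ if and only if both of the following hold, with convergence in probability:*

*(i) $\max_{U\in\mathcal U(\theta)}\big(\|\theta_U\|^2-2\sigma_n^2\ell(U)\big)\to0$;*

*(ii) there are sets $V=V_n(\theta)\in\mathcal U(\theta)$ with $\|\theta_V\|\to1$ and $2\sigma_n^2\ell(V)\to1$.*

*Proof.* Since $0\le b_t\le1$, Theorem 4.1 shows that the phenomenon is equivalent to the following: $\|\theta_{U_t}\|\to0$ for every $t>1$, and $\|\theta_{U_t}\|\to1$ for every $t<1$. Recall that $U_t$ maximizes $\Phi_t(U)=\|\theta_U\|^2-2t\sigma_n^2\ell(U)$, and that $\Phi_t(\emptyset)=0$.

Under (i), we have $\Phi_t(U_t)\le(1-t)\|\theta_{U_t}\|^2+o_P(1)$. For $t>1$, this forces $\|\theta_{U_t}\|\to0$. For $t<1$, condition (ii) gives $\Phi_t(U_t)\ge1-t-o_P(1)$, so $\|\theta_{U_t}\|\to1$.

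Conversely, suppose the phenomenon holds. For $t>1$ we have $\max\Phi_t\le\|\theta_{U_t}\|^2\to0$, and $\Phi_1\le1-1/t+\Phi_t/t$. Letting $t\downarrow1$ gives (i). For $t<1$ we have $2\sigma_n^2\ell(U_t)\le1/t$. Together with (i), this gives (ii) for $V=U_{t_n}$, where $t_n\uparrow1$ slowly. $\square$

**Sparse tensors.** Fix $d\ge1$ and let $\theta=k^{-d/2}x^{\otimes d}$, where $x\in\{0,\pm1\}^m$ has $k$ nonzero entries and an arbitrary law. Let $\mathcal X$ consist of all tensors $k^{-d/2}x^{\otimes d}$ with $x$ having at most $k$ nonzero entries. We may take $\kappa=k\log3$. The problem (2.2) then amounts to maximizing, over subsets $T$ of the true support,
$$(|T|/k)^d+2t\sigma^2\log\mathbb P(T\subset\operatorname{supp}x).$$
For a uniform support and $m/k\to\infty$, the logarithm equals $-|T|\log(m/k)+O(k)$. We recover the transition at $\sigma^{-2}=2k\log(m/k)$ of Niles-Weed and Zadik (2020).

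Now draw half of the support uniformly from each of two disjoint sets, independently. Let their sizes satisfy $m_1/k\to\infty$ and $\log(m_2/k)/\log(m_1/k)\to\rho\in[1,\infty)$, and write $\sigma^{-2}=sk\log(m_1/k)$. If $x_1,x_2$ are the fractions retained in the two halves, the limiting criterion is
$$\Big(\frac{x_1+x_2}2\Big)^d-\frac{x_1+\rho x_2}s,\qquad (x_1,x_2)\in[0,1]^2.$$
It is convex, so it suffices to compare the corners. If $\rho\le2^d-1$, there is a single jump, at $s=1+\rho$. Otherwise the limiting Bayes risk takes the three values $1$, $1-2^{-d}$ and $0$, with jumps at $s=2^d$ and $s=\rho/(1-2^{-d})$.

### 4.3 Other noise distributions

Let $S$ have any law on a family $\mathcal F$ of subsets of $\Lambda$. Assume that $\mathcal U(F)=\{F\cap F':F'\in\mathcal F\}$ has at most $e^\kappa$ elements for each $F\in\mathcal F$, where $\kappa\ge1$.

Given $S$, let the $y_i$ be independent, with law $P_1$ on $S$ and $P_0$ elsewhere. Suppose that the Kullback divergence $I$ of $P_1$ from $P_0$ is finite. Put
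$$\xi_i=\log\frac{dP_1}{dP_0}(y_i),\qquad V=\mathbb E\max_{U\in\mathcal U(S)}\Big|\sum_{i\in U}(\xi_i-I)\Big|.$$
With $\ell(U)=-\log\mathbb P(U\subset S)$, let $U(s)$ minimize $\ell(U)+s|S\setminus U|$ over $\mathcal U(S)$, and set $m(s)=\mathbb E|S\setminus U(s)|$.

**Theorem 4.2.** *For every $\delta>0$,*
$$m(I+\delta)-\frac{5\kappa+2V}\delta\le\mathbb E\big\|\mathbf 1_S-\mathbb E[\mathbf 1_S\mid y]\big\|^2\le m(I-\delta)+\frac{5\kappa+2V}\delta.$$

Suppose that we observe the union of an Erdős–Rényi graph with edge probability $q$ and a random copy of a graph $H$ on $v$ vertices. Then $I=\log(1/q)$ and $V=0$. The intersection of a fixed copy with another copy is determined by the role, if any, that each of its vertices plays in the other. We may thus take $\kappa=v\log(v+1)$.

If $v\log v$ is negligible compared with the number of edges of $H$, the theorem determines the normalized error curve up to a factor $1+o(1)$ in $q$. This is the density assumption of the works on planted subgraphs cited in section 1.1. Here the copy may have any law.

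## 5 Appendix: Proofs of the theorems

By scaling, we take $\sigma=1$. We write $u(U)=\|\theta_{S\setminus U}\|$.

### 5.1 Three lemmas

The first lemma says that an approximate minimizer of (2.2) leaves out approximately the right energy.

**Lemma 5.1.** *Let $\mathcal U$ be the family over which (2.2) is minimized, and let $1\le s\le3/2$ and $\zeta\ge0$. Suppose that $A\in\mathcal U$ has finite length and that, for all $U\in\mathcal U$,*
$$u(A)^2+2s\ell(A)\le u(U)^2+2s\ell(U)+\zeta\big(u(A)+u(U)\big)+\zeta^2/\eta. \tag{5.1}$$
*Then $b_{s-\eta}-3\zeta/\eta\le u(A)\le b_{s+\eta}+3\zeta/\eta$.*

*Proof.* Let $t=s\pm\eta\le2$ and $x=\pm(u(A)-b_t)$, with the same sign in both. The optimality of $U_t$ gives $2t(\ell(U_t)-\ell(A))\le u(A)^2-b_t^2$. Inserting this in (5.1) with $U=U_t$, we get
$$\frac\eta t\,x\,(u(A)+b_t)\le\zeta(u(A)+b_t)+\zeta^2/\eta.$$
Suppose that $x>3\zeta/\eta$. Dividing by $u(A)+b_t\ge x$ gives $\eta x/2\le4\zeta/3$, a contradiction. $\square$

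The second lemma is the main step. It controls the overlap of $\theta$ with a posterior draw by using only the data on $S$. The comparison with a posterior draw, and the control of the marginal likelihood by a change of measure, are ideas used by Mossel, Niles-Weed, Sun and Zadik (2022). Here we compare the marginal likelihood with a mixture of *fragments* of signals, in place of pure noise.

Let $\gamma$ be the standard Gaussian law on $\mathbb R^\Lambda$, and let $\mathcal L_x(y)=\exp(\langle x,y\rangle-\|x\|^2/2)$. Let $J=J(\theta,y)$ be a discrete variable with entropy $H(J)$. Draw $\theta'$ so that $\theta$ and $\theta'$ are independent and identically distributed given $(y,J)$. Note that $\theta'$ has law $\pi$. We write $S'=S(\theta')$.

**Lemma 5.2.** *Let $Q\ge0$ satisfy $\int Q\,d\gamma\le1$. Let $h(\theta,x,y)\ge0$ and $Q_0(\theta,y)>0$ depend on $y$ only through $y_S$, where $S=S(\theta)$. Suppose that*
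$$\int h(\theta,x,y)\,\mathcal L_{x_S}(y)\,\pi(dx)\le Q_0(\theta,y)\le Q(y). \tag{5.2}$$
*Then*
$$\mathbb E\log\big(1+h(\theta,\theta',y)\big)\le\tfrac12\mathbb E\|\theta_{S^c}\|^2+H(J)+2\log2.$$

*Proof.* Put $\mathcal M(y)=\int\mathcal L_x(y)\,\pi(dx)$ and $\mathcal N(\theta,y)=\int h(\theta,x,y)\mathcal L_x(y)\,\pi(dx)$. Let $P$ be the conditional probability, given $y$, of the realized value of $J$. Bayes' formula gives $\mathbb E[h\mid\theta,y]\le\mathcal N/(\mathcal MP)$. By Jensen's inequality and $Q_0\le Q$,
$$\mathbb E\log(1+h)\le\mathbb E\log(1+\mathcal N/Q_0)+\mathbb E\log(1+Q/\mathcal M)+\mathbb E\log(1/P).$$
The last term is $H(J\mid y)\le H(J)$. Since $y$ has density $\mathcal M$ with respect to $\gamma$, the second term is at most $\log2$.

For the first term, fix $\theta$ and $y_S$. If $y_{S^c}$ were standard Gaussian, the mean of $\mathcal N$ would be the left side of (5.2), hence at most $Q_0$. The true law of $y_{S^c}$ has Kullback divergence $\|\theta_{S^c}\|^2/2$ from the standard one. The entropy inequality
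$$\mathbb E_\mu\varphi\le{\rm KL}(\mu,\mu_0)+\log\mathbb E_{\mu_0}e^\varphi$$
therefore bounds the conditional mean of $\log(1+\mathcal N/Q_0)$ by $\|\theta_{S^c}\|^2/2+\log2$. $\square$

The variable $J$ lets us pass from a posterior draw to the realized error of an arbitrary estimator.

**Lemma 5.3.** *Let $\tilde\theta$ be an estimator and let $b=b(\theta)\ge0$. Put $d=\|\tilde\theta-\theta_S\|$ and $J=(\lfloor b\rfloor,\min(\lfloor b\rfloor,\lfloor d\rfloor))$. Then*
$$H(J)\le\log2+3\,\mathbb E\log(1+b).$$
*If $\|\theta_{S\setminus S'}\|\ge b-\chi$ for a random variable $\chi\ge0$, then*
$$\mathbb E(b-d)_+^2\le8+2\,\mathbb E\chi^2.$$

*Proof.* The weights $\frac12(m+1)^{-3}$ on the pairs $(m,m')$ with $0\le m'\le m$ have total mass less than $1$. This proves the entropy bound.

Write $J=(m,m')$, and let $\mathbb E_*$ denote expectation given $(y,J)$. If $m'=m$, then $b-d<1$.

If $m'<m$, then $m'\le d<m'+1$. The vectors $\theta_S$ and $\theta'_{S'}$ are conditionally independent with the same law, and $\tilde\theta$ is conditionally constant. Hence
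$$\mathbb E_*\|\theta_{S\setminus S'}\|^2\le\tfrac12\mathbb E_*\|\theta_S-\theta'_{S'}\|^2\le\mathbb E_*d^2\le(m'+1)^2.$$
It follows that $m\le m'+1+(\mathbb E_*\chi^2)^{1/2}$.

In both cases $b-d\le2+(\mathbb E_*\chi^2)^{1/2}$, which gives the result. $\square$

### 5.2 Proof of Theorem 3.2

Fix $\theta$. Put $a=1+\eta$, $c=a\log(12/\eta)$ and $\omega=\|z_S\|$. For all $U\subset S$,
$$\big|\|y_{S\setminus U}\|^2-u(U)^2\big|\le2\omega\,u(U)+\omega^2. \tag{5.3}$$
Define
$$W=\max\Big\{(1+\eta/2)\|z_F\|^2-2a\big(\ell(A\cup F)-\ell(A)\big)-c|F|\Big\},$$
where the maximum is over $A\subset S$ and $F\subset S^c$ with $\nu(A\cup F)>0$. The choice $A=F=\emptyset$ shows that $W\ge0$. We have
$$e^{-c/(2a)}\,\mathbb E\exp\Big(\frac{(1+\eta/2)z_i^2}{2a}\Big)=\sqrt{\frac\eta{12}}\sqrt{\frac{2a}\eta}\le\frac12.$$
Bounding the maximum by a sum, we obtain
$$\mathbb Ee^{W/(2a)}\le\sum_{A,F}\frac{\nu(A\cup F)}{\nu(A)}2^{-|F|}\le e^{D(S)}.$$
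Thus $\mathbb EW\le3D(S)$.

Now let $A=\hat U\cap S$ and $F=\hat U\setminus S$. We compare $\hat U$ with any $U\subset S$ in (3.1). Using the definition of $W$ and the inequality
$$\|y_F\|^2\le(1+\eta/4)\|z_F\|^2+(1+4/\eta)\|\theta_{S^c}\|^2,$$
we get
$$\|y_{S\setminus A}\|^2+2a\ell(A)+\frac\eta4\|z_F\|^2\le\|y_{S\setminus U}\|^2+2a\ell(U)+\Xi, \tag{5.4}$$
where $\Xi=W+c|S|+(1+4/\eta)\|\theta_{S^c}\|^2$.

By (5.3), condition (5.1) holds with $s=a$ and $\zeta=2\omega+\sqrt{\eta\,\Xi}$. So $u(A)$ lies within $3\zeta/\eta$ of $[b_1,b_{1+2\eta}]$. The choice $U=A$ in (5.4) gives $\|z_F\|\le2\zeta/\eta$. Finally,
$$\big|\|\hat\theta-\theta\|-u(A)\big|\le\omega+\|z_F\|+\|\theta_{S^c}\|.$$
Since $\eta c\le C$, we have $\mathbb E\zeta^2\le C(|S|+\|\theta_{S^c}\|^2+D(S))$. Also $|S|+\|\theta_{S^c}\|^2\le4\sum_i\min(\theta_i^2,1)$. The theorem follows. $\square$

### 5.3 Proof of Theorem 3.1

Since $1/2\le\tau\le1$,
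$$\mathbb E\Big[|S|+\|\theta_{S^c}\|^2+\sum_{i\in S}\log(4+2\theta_i^2)\Big]\le CK. \tag{5.5}$$

*Proof of the upper bound:* We have $\sum_A2^{-|A|}v(A)=1$. Therefore
$$\mathbb E\big[4^{-|S|}e^{D(S)}\big]\le\sum_{A:\,\nu(A)>0}2^{-|A|}v(A)\frac{w(A)}{\nu(A)}\le e^L.$$
By Jensen's inequality, $\mathbb ED(S)\le L+\mathbb E|S|\log4$. Integrating Theorem 3.2 with respect to $\pi$ gives (3.3).

*Proof of the lower bound:* Fix $\tilde\theta$, and choose $J$ as in Lemma 5.3 with $b=b_{1-\eta}$. Since $1+b\le\prod_{i\in S}(1+|\theta_i|)$, (5.5) gives $H(J)\le CK$.

The ratio of the Cauchy density to the standard normal density is
$$r(x)=\sqrt{2/\pi}\;\frac{e^{x^2/2}}{1+x^2}.$$
Hence $Q(y)=\sum_U\nu(U)\prod_{i\in U}r(y_i)$ has integral $1$ under $\gamma$. Put
$$G=\min_{U\subset S}\big\{\|y_{S\setminus U}\|^2+2\ell(U)\big\},\qquad \Gamma=\sum_{i\in S}\log(2+2y_i^2),$$
$$Q_0=\exp\Big(\frac{\|y_S\|^2-G}2-\Gamma\Big).$$
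Keeping in $Q$ only the set which attains $G$ shows that $Q_0\le Q$.

For $x\in\mathbb R^\Lambda$, let $A=S\cap S(x)$. Since $|x_i|\le1$ on $S\setminus A$,
$$\log\mathcal L_{x_S}(y)\le\tfrac12\|y_A\|^2+\sqrt{|S|}\,\|y_{S\setminus A}\|.$$
For $\pi$-almost every $x$, all subsets of $S(x)$ have finite length. For such $x$ define $h$ by
$$\log h=\ell(A)+\frac{\|y_{S\setminus A}\|^2-G}2-\sqrt{|S|}\,\|y_{S\setminus A}\|-\Gamma-L-(|S|+|S(x)|)\log2,$$
and set $h=0$ otherwise. Then
$$h\,\mathcal L_{x_S}\le Q_0\,e^{-L}\,2^{-|S|}\,\frac{2^{-|S(x)|}}{\nu(A)}.$$
For each fixed $A\subset S$, the integral of $2^{-|S(x)|}$ over $\{x:S\cap S(x)=A\}$ is at most $w(A)\le e^L\nu(A)$. There are $2^{|S|}$ such sets, so (5.2) holds.

Now take $x=\theta'$, so that $A=S\cap S'$. The definition of $h$ gives
$$\|y_{S\setminus A}\|^2+2\ell(A)\le G+2\sqrt{|S|}\,\|y_{S\setminus A}\|+\Xi,$$
where $\Xi=2\big(\log(1+h)+\Gamma+L+|S|+|S'|\big)$. Jensen's inequality and (5.5) give $\mathbb E\Gamma\le CK$. By Lemma 5.2 and (5.5), $\mathbb E\,\Xi\le C(K+L)$.

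By (5.3), condition (5.1) holds with $s=1$ and $\zeta=2\|z_S\|+2\sqrt{|S|}+\sqrt\Xi$. Lemma 5.1 yields
$$\|\theta_{S\setminus S'}\|\ge b_{1-\eta}-3\zeta/\eta,\qquad\text{with }\ \mathbb E\zeta^2\le C(K+L).$$
Lemma 5.3, together with $\|\tilde\theta-\theta\|\ge\|\tilde\theta-\theta_S\|-\|\theta_{S^c}\|$, proves (3.2). $\square$

### 5.4 Proof of Theorem 4.1

Let $\omega$ be the maximum of $|\langle x-\theta,z\rangle|/\|x-\theta\|$ over the vectors $x\in\mathcal X\setminus\{\theta\}$ supported in $S$, with $\omega=0$ if there are none. Given $\theta$, it is the largest modulus of at most $e^\kappa$ standard normal variables, so $\mathbb E\omega^2\le C\kappa$. We shall use the identity
$$\log\mathcal L_x(y)-\log\mathcal L_\theta(y)=\langle x-\theta,z\rangle-\tfrac12\|x-\theta\|^2 \tag{5.6}$$
and the elementary inequality
$$(\rho-\omega)^2\ge u^2-2\omega u\qquad\text{for }\rho\ge u\ge0. \tag{5.7}$$

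*Proof of the lower bound:* Choose $J$ as in Lemma 5.3 with $b=b_{1-\eta}\le\|\theta\|$. Put
$$Q=e^{-\kappa}\sum_{x\in\mathcal X}e^{-\ell(\operatorname{supp}x)}\mathcal L_x,\qquad Q_0=e^{-\kappa}\max_{U\in\mathcal U(\theta)}e^{-\ell(U)}\mathcal L_{\theta_U}.$$
The sum $\sum_xe^{-\ell(\operatorname{supp}x)}$ is the expected number of elements of $\mathcal X$ supported in $S$, so $\int Q\,d\gamma\le1$. Since $\theta_U\in\mathcal X$, we have $Q_0\le Q$.

For $x$ of positive prior mass, let $A=S\cap\operatorname{supp}x\in\mathcal U(\theta)$ and
$$h=e^{-\kappa}Q_0\,e^{\ell(A)}/\mathcal L_{x_S}.$$
There are at most $e^\kappa$ values of $A$, and each has prior probability at most $e^{-\ell(A)}$. Thus (5.2) holds.

Take $x=\theta'$ and $\rho=\|\theta'_S-\theta\|\ge u(A)$. By (5.6), for every $U\in\mathcal U(\theta)$,
$$\rho^2-2\omega\rho+2\ell(A)\le u(U)^2+2\omega\,u(U)+2\ell(U)+4\kappa+2\log(1+h).$$
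By (5.7), condition (5.1) holds with $s=1$ and $\zeta=2\omega+\sqrt{4\kappa+2\log(1+h)}$. Lemma 5.2 gives $\mathbb E\zeta^2\le C(\kappa+H(J))$. Lemmas 5.1 and 5.3 then give (3.2).

*Proof of the upper bound:* Fix $\theta$ and let $a=1+\eta$. Over the $x\in\mathcal X$ whose support has finite length, define
$$W=\max_x\Big\{2\langle x_{S^c},z\rangle-\frac{\|x_{S^c}\|^2}a-2a\big(\ell(\operatorname{supp}x)-\ell(S\cap\operatorname{supp}x)\big)\Big\}\ge0.$$
For each $A$, the sum of $e^{-\ell(\operatorname{supp}x)}$ over the $x$ whose support contains $A$ is at most $e^\kappa e^{-\ell(A)}$. At most $e^\kappa$ sets $A=S\cap\operatorname{supp}x$ occur. Hence $\mathbb Ee^{W/(2a)}\le e^{2\kappa}$, and $\mathbb EW\le6\kappa$.

Put $A=S\cap\operatorname{supp}\hat\theta$, $u=u(A)$ and $\rho=\|\hat\theta_S-\theta\|\ge u$. Comparing $\hat\theta$ with $\theta_U$, for $U\in\mathcal U(\theta)$, gives
$$(\rho-\omega)^2+\frac\eta a\|\hat\theta_{S^c}\|^2+2a\ell(A)\le(u(U)+\omega)^2+2a\ell(U)+W. \tag{5.8}$$
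By (5.7), condition (5.1) holds with $s=a$ and $\zeta=2\omega+\sqrt W$. Hence $u\le b_{1+2\eta}+3\zeta/\eta$.

Taking $U=A$ in (5.8) gives $\rho\le u+\zeta$. With (5.7), it also gives $(\eta/a)\|\hat\theta_{S^c}\|^2\le2\zeta u+\zeta^2$. Consequently
$$\|\hat\theta-\theta\|^2=\rho^2+\|\hat\theta_{S^c}\|^2\le(u+2\zeta/\eta)^2.$$
So $\|\hat\theta-\theta\|\le b_{1+2\eta}+5\zeta/\eta$, with $\mathbb E\zeta^2\le C\kappa$. This proves (3.3), and (3.4) follows from Minkowski's inequality. $\square$

### 5.5 Proof of Theorem 4.2

The proof of Lemma 5.2 applies with $\gamma=P_0^{\otimes\Lambda}$, $\mathcal L_U=\exp\sum_{i\in U}\xi_i$ and $J$ constant. The $\xi_i$ with $i\in S$ are finite almost surely. Since $y_{S^c}$ has exactly the null law, the bound in the lemma becomes $2\log2$.

Let $\mathcal V$ be the family of pairwise intersections of members of $\mathcal F$. A member of $\mathcal V$ contained in $F\in\mathcal F$ is the intersection of two members of $\mathcal U(F)$, so there are at most $e^{2\kappa}$ of them. We may therefore take
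$$Q=e^{-2\kappa}\sum_{U\in\mathcal V}e^{-\ell(U)}\mathcal L_U,\qquad Q_0=e^{-2\kappa}\max_{U\in\mathcal U(S)}e^{-\ell(U)}\mathcal L_U,\qquad h=\frac{e^{-\kappa}Q_0\,e^{\ell(A)}}{\mathcal L_A},$$
where $A=S\cap S'$ and $S'$ is a posterior draw. Condition (5.2) is checked as in section 5.4. For every $U\in\mathcal U(S)$ we obtain
$$\ell(A)+I|S\setminus A|\le\ell(U)+I|S\setminus U|+\Xi,$$
where
$$\Xi=3\kappa+\log(1+h)+2\max_{U\in\mathcal U(S)}\Big|\sum_{i\in U}(\xi_i-I)\Big|,\qquad \mathbb E\,\Xi\le5\kappa+2V.$$
Taking $U=U(I\pm\delta)$ and using its optimality gives
$$|S\setminus U(I+\delta)|-\Xi/\delta\le|S\setminus S'|\le|S\setminus U(I-\delta)|+\Xi/\delta.$$
The Bayes risk equals $\frac12\mathbb E\|\mathbf 1_S-\mathbf 1_{S'}\|^2=\mathbb E|S\setminus S'|$, which completes the proof. $\square$
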